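# Mutual Nearest Neighbors, Hubs, and the Flatness of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mutual nearest neighbors estimate discards those of the $k$ nearest neighbors of $x$ that do not count $x$ among their own $k$ nearest neighbors. Under a continuous density, it discards asymptotically nothing. We determine exactly when this happens. For arbitrary finite subsets of $\mathbb R^d$, almost all neighbors are mutual for almost all $k$, on the logarithmic scale, if and only if almost all neighborhoods are close to the uniform distribution on a flat disk. No sampling model, regularity or intrinsic dimension is assumed, and the result also holds locally. Under a polynomial bound on the aspect ratio, both properties are equivalent to the absence of hubs. The degrees of the unweighted nearest neighbor graphs thus characterize a multiscale form of the manifold hypothesis. The proof rests on a rigidity theorem for measures whose distance ranks are symmetric.

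**Keywords:** nearest neighbor methods, hubness, manifold hypothesis, geometric measure theory

## 1. Introduction

Consider i.i.d. observations $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathbb R^d\times\mathbb R$, and write $\mu$ for the law of the covariates. At a query point $x$, the $k$ nearest neighbors ($k$NN) estimate averages $k$ responses. The mutual nearest neighbors (MNN) estimate, analyzed by Guyader and Hengartner (2013), averages over only the $M_k(x)$ neighbors that reciprocate. With constant noise variance and $M_k(x)\ge1$, the conditional variances of the two estimates are in the ratio $k/M_k(x)$. We ask what the numbers $M_k(x)$ say about the data, and in particular when the two estimates coincide to first order.

The question makes sense without randomness. A *cloud* is a set $\mathcal X$ of $n+1$ distinct points of Euclidean space $\mathbb R^d$, for instance a sample together with a query. Each $x\in\mathcal X$ lists the other points by increasing distance, breaking ties in any way. Let $\mathcal N_k(x)$ be the set of the first $k$ points of this list, and $r_k(x)$ the distance to the $k$th. Put
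$$\mathcal M_k(x)=\{y\in\mathcal N_k(x):x\in\mathcal N_k(y)\},\qquad M_k(x)=|\mathcal M_k(x)|,\qquad O_k(x)=|\{y:x\in\mathcal N_k(y)\}|.$$
Non-integer indices are rounded up, and indices are capped at $n$. The in-degree $O_k$ has mean $k$, and points where it is large are called hubs. Balls $B(x,r)$ are closed.

Earlier work on these quantities goes from the geometry to the graph. Cox (1981), Schilling (1986) and Henze (1987) computed limiting proportions of mutual neighbors for fixed ranks, for Poisson processes or under a density. For a continuous positive density and $\log n\ll k\ll n$, von Luxburg et al. (2010) showed that $M_k/k\to1$ at interior points. Kinger et al. (2026) study the mutual graph on unions of manifolds. Guyader and Hengartner (2013) dispensed with the density: they showed that a positive proportion of the neighbors is mutual whenever $\mu$ is doubling.

The MNN rule is motivated in part by hubs. Radovanović et al. (2010) attribute hubs to intrinsic dimension, and Low et al. (2013) attribute them to density gradients and boundaries. We know of no earlier result that deduces the shape of the data from the symmetry of the graph or from the absence of hubs. Tests of the manifold hypothesis, such as that of Fefferman et al. (2016), use the coordinates of the points.

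Section 2 shows that the neighbor relation is nearly symmetric at most scales exactly when the cloud is nearly flat at most scales. Section 3 proves the same for the absence of hubs, and identifies the design distributions under which the MNN and $k$NN estimates use asymptotically the same observations. Section 4 contains the proofs.

## 2. Mutual Neighbors and Flatness

For a linear subspace $V\ne\{0\}$ of $\mathbb R^d$, let $U_V$ be the uniform law on the unit ball of $V$. For a probability measure $\kappa$ on $B(0,1)$, put $\alpha(\kappa)=\min_V W(\kappa,U_V)$, where $W$ is the 1-Wasserstein distance and $V$ may have any dimension from $1$ to $d$. The deviation from flatness of a neighborhood is
$$\alpha_k(x)=\alpha\Big(\frac1k\sum_{z\in\mathcal N_k(x)}\delta_{(z-x)/r_k(x)}\Big).$$

A *window* is an interval $[k_0,k_1]$ with $1\le k_0<k_1\le n$. Given a cloud and a window, draw $x$ uniformly from the cloud and, independently, $\log t$ uniformly from $[\log k_0,\log k_1]$. In this section $\mathbb P$ and $\mathbb E$ refer to this draw only.

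For $L\ge1$, call a point $y$ *$L$-good at scale $t$* if $Lt\le n$ and
$$k-M_k(y)\le t/L\quad\text{for all }k\le\lceil Lt\rceil .$$
Call the pair $(x,t)$ *$L$-mutual* if $x$, and all but at most $t/L$ points of $\mathcal N_{Lt}(x)$, are $L$-good at scale $t$. This property becomes stronger as $L$ grows. It can be read from the neighbor lists near $x$, without knowing any distance. Here is our main result.

**Theorem 1** *Fix the dimension $d$.*

*(i) For every $\varepsilon>0$ there is $L$ such that, for every cloud in $\mathbb R^d$ and every window with $k_1/k_0\ge L$,*
$$\mathbb P\big((x,t)\text{ is $L$-mutual and }\alpha_t(x)>\varepsilon\big)\le\varepsilon .$$

*(ii) For every $L\geq1$ there is $\delta>0$ such that, in every cloud in $\mathbb R^d$, the pair $(x,t)$ is $L$-mutual whenever $4^dLt\le n$ and $\alpha_{4^dLt}(x)\le\delta$.*

The substance lies in (i). Its global form involves two numbers,
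$$\mathrm{Asym}=\mathbb E\Big[1-\frac{M_t(x)}{\lceil t\rceil}\Big],\qquad \mathrm{Dev}=\mathbb E[\alpha_t(x)].$$
The first is the proportion of unreciprocated edges in the $k$NN graph, averaged over $\log k$.

**Theorem 2** *Fix $d$. For any sequence of clouds in $\mathbb R^d$ and of windows with $k_1/k_0\to\infty$,*
$$\mathrm{Asym}\to0\iff\mathrm{Dev}\to0 .$$

Since the sequence is arbitrary, this statement is uniform. For each $\varepsilon$ there is $\delta(d,\varepsilon)>0$ such that, if $k_1/k_0\ge1/\delta$ and one of the two numbers is at most $\delta$, then the other is at most $\varepsilon$. In particular, symmetry forces integer dimension: when $\mathrm{Asym}\to0$, the local dimension estimate $\log2/\log(r_{2t}(x)/r_t(x))$ approaches the set $\{1,\dots,d\}$ in probability.

Three comments describe the scope of these results.

1. Exceptional scales must be allowed. Take the product of a regular polygon, with many vertices and unit radius, and the set $\{0,h\}$ with $h$ small. All points have the same list of distances, and each distance occurs at most four times, so $M_k\ge k-4$ for all $k$. Yet neighborhoods of radius $2h$ look like two parallel segments.

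2. The constants must depend on $d$. Take the $2^d$ vertices of the box $\prod_{i\le d}[0,3^{-i}]$. All vertices have the same list of distances, without ties, so $M_k=k$ for all $k$. The rescaled neighbors of a vertex lie in an orthant $Q$. Since $\operatorname{dist}(z,Q)+\operatorname{dist}(-z,Q)\ge|z|$, we get $\alpha_k\ge1/4$ for all $k$.

3. The proof uses compactness and gives no explicit value of $L$.

The first step of the proof shows that the doubling condition of Guyader and Hengartner is also necessary for a positive proportion of mutual neighbors. Part (i) below is their observation.

**Proposition 1** *Let $x$ be a point of a cloud in $\mathbb R^d$.*

*(i) If $r_K(x)>2r_k(x)$, then $M_K(x)\ge k$.*

*(ii) For $p\in(0,1]$ there is an integer $\Gamma=\Gamma(d,p)$ such that, if $\Gamma k\le n$ and $M_l(x)\ge pl$ for all $l\in[k,\Gamma k]$, then $r_{\Gamma k}(x)>2r_k(x)$.*

In the limit, symmetry of the graph produces a measure $\nu$ that we call *reciprocal*:
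$$\nu\big(B(x,|x-y|)\big)=\nu\big(B(y,|x-y|)\big)\qquad\text{for all }x,y\in\operatorname{spt}\nu .\tag{1}$$
The closest classical notion is that of a uniformly distributed measure, for which $\nu(B(x,r))=\nu(B(y,r))$ at *every* radius $r$. Such measures underlie the theorems of Marstrand (1964) and Preiss (1987) on densities; see also Kirchheim and Preiss (2002). Their study starts from the fact that $\int\varphi(|z-x|)\,d\nu(z)$ is constant on the support.

Condition (1) gives one radius per pair of points, and that starting point is lost. For example, put equal uniform masses on two coaxial circles of radii $1$ and $2$, lying in parallel planes at distance $5$. This measure is reciprocal but not uniformly distributed. Proposition 2 in Section 4 overcomes the difficulty by differentiating (1) in both variables, although no smoothness is available beforehand.

## 3. Hubs and Random Designs

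We measure hubness by $\mathrm{Hub}=\mathbb E\,|O_t(x)/\lceil t\rceil-1|$. As $O_k\ge M_k$ and $O_k$ has mean $k$,
$$\mathrm{Hub}\le2\,\mathrm{Asym}.\tag{2}$$
There is no converse in general. In the cloud $\{3^i:0\le i\le n\}$, the $k$ nearest neighbors of $3^i$ are its $k$ predecessors when $i\ge k$. For the window $[1,\sqrt n]$, this gives $\mathrm{Hub}\to0$ and $\mathrm{Asym}\to1$.

Such examples need a very large *aspect ratio* $\Delta$, defined as the diameter of the cloud divided by its smallest interpoint distance.

**Theorem 3** *Fix $d$. For any sequence of clouds in $\mathbb R^d$ and of windows with $k_1/k_0\to\infty$ and $\log\Delta=O(\log(k_1/k_0))$,*
$$\mathrm{Hub}\to0\iff\mathrm{Asym}\to0\iff\mathrm{Dev}\to0 .$$

This makes precise the link between the MNN rule and hubs that Guyader and Hengartner proposed as a heuristic. The rule discards a non-negligible share of the neighbors exactly when the in-degrees are uneven. In fixed dimension and for growing $k$, this happens exactly when the data fail to be flat.

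We now return to regression. Let $X\sim\mu$ be independent of the sample, and take the cloud $\{X,X_1,\dots,X_n\}$. For $0<s<1$, let $R$ be the smallest radius with $\mu(B(x,R))\ge s$. Let $\alpha_\mu(x,s)$ be the value of $\alpha$ at the law of $(X-x)/R$ given $X\in B(x,R)$.

**Corollary 1** *Let $\mu$ be any law on $\mathbb R^d$ under which distance ties have probability zero. Then*
$$\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\,\frac{\mathbb E M_k(X)}{k}=1\quad\iff\quad\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\,\alpha_\mu(X,e^{-u})\,du=0 .$$

Thus the variance ratio $k/M_k(X)$ is close to one with high probability, for almost all $k$, exactly when the design is flat at almost all scales. On regular fractals the two estimates remain different however large the sample is.

**Corollary 2** *Suppose that $C^{-1}r^a\le\mu(B(x,r))\le Cr^a$ for all $x\in\operatorname{spt}\mu$ and $r\le1$, where $a>0$ is not an integer. There is $c>0$ such that, for any deterministic windows with $k_1/k_0\to\infty$, the sample satisfies $\mathrm{Asym}\ge c$ with probability tending to one. If $k_1/k_0\ge n^b$ for a fixed $b>0$, the same holds for $\mathrm{Hub}$, with $c$ depending also on $b$.*

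## 4. Proofs

We use Besicovitch's differentiation theorem (Mattila, 1995, Chapter 2) in the following form. Let $\lambda$ be a Radon measure on a Euclidean space. Then $\lambda$-almost every point is a Lebesgue point of a given bounded Borel function, and $\mathrm{Leb}(B(x,r))/\lambda(B(x,r))$ has a finite limit as $r\to0$ for $\lambda$-almost every $x$. Radon measures carry the vague topology, which is Polish. After Section 4.1, $\Gamma$ stands for $\Gamma(d,1/2)$.

### 4.1 Proof of Proposition 1

For (i), let $y\in\mathcal N_k(x)$. The ball $B(y,|x-y|)$ lies in $B(x,2r_k(x))$, which contains at most $K$ cloud points. Hence $x\in\mathcal N_K(y)$.

For (ii), put $r=r_k(x)$ and partition $B(x,2r)$ into $D=D(d)$ cells of diameter less than $r$. Choose an integer $q>2D/p$, and set $l_i=q^ik$ and $\Gamma=q^{D+1}$. Suppose that $r_{\Gamma k}(x)\le2r$.

For $1\le i\le D+1$, the set $\mathcal M_{l_i}(x)\setminus\mathcal N_k(x)$ has at least $pl_i/2$ points, so some cell contains more than $l_{i-1}$ of them. Let $y$ be one of these. Since $|x-y|\ge r$, all other cloud points of that cell precede $x$ in the list of $y$. The number of cloud points in the cell therefore lies in $(l_{i-1},l_i]$. This produces $D+1$ distinct cells, a contradiction. ∎

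### 4.2 Limits of Clouds

This subsection adapts to finite clouds the scenery method of Furstenberg (2008) and Hochman (2010); see also Käenmäki et al. (2015). Identity (4) below plays the role of their Palm property. Scales are measured here by mass, and we prove what we need directly.

Consider a sequence of clouds indexed by $j$, each with a random pair $(x,t)$ of arbitrary law. We usually omit $j$. Call the sequence *invariant* if:

- $t\to\infty$ and $n/t\to\infty$ in probability;
- for all fixed $L,s>0$, with $y$ uniform in $\mathcal N_{Lt}(x)$, the laws of $(x,st)$ and $(y,t)$ are at total variation distance $o(1)$ from that of $(x,t)$.

For uniformly bounded functions $f_j$, we then have
$$\mathbb E\Big[\frac1t\sum_{y\in\mathcal N_{Lt}(x)}f_j(y,st)\Big]=L\,\mathbb E f_j(x,t)+o(1).\tag{3}$$
Call the sequence *tame* if

- **(T1)** $r_{2t}(x)/r_t(x)$ is bounded in probability;
- **(T2)** $\lim_{L\to\infty}\limsup_j\mathbb P(r_{Lt}(x)\le2r_t(x))=0$.

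For an invariant sequence, these conditions can be iterated. The ratio $r_{st}(x)/r_t(x)$ is then bounded away from $0$ and $\infty$ in probability for each $s$. Also, $r_{Lt}(x)/r_t(x)\to\infty$ in probability when first $j\to\infty$ and then $L\to\infty$. It follows that the *views*
$$\nu_j=\frac1t\sum_{z\in\mathcal X}\delta_{(z-x)/r_t(x)}$$
are tight. Passing to a subsequence and using Skorokhod's representation, we assume that $\nu_j\to\nu$ and $t\to\infty$ almost surely. The same bounds show that $\nu$ has infinite mass and that $0\in\operatorname{spt}\nu$. When taking limits, we identify cloud points with their rescaled images.

Let $V$ be the linear span of $\operatorname{spt}\nu$. Interiors and boundaries are taken in $V$. Call a measure on $V$ *full in $V$* if it vanishes on the affine hyperplanes of $V$ and $0$ is interior to the convex hull of its support. Put
$$D_L=\{y:\nu(B(0,|y|))<L\},\qquad R(y,s)=\inf\{r:\nu(B(y,r))\ge s\}.$$
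The sets $D_L$ are open and increase to $\mathbb R^d$. Let $\nu^{y,s}$ be the image of $\nu/s$ under $z\mapsto(z-y)/R(y,s)$.

**Lemma 1** *For an invariant tame sequence, almost surely, $\nu$ has no atoms, vanishes on the boundary of every convex subset of $V$, and is full in $V$. For almost every $s>0$, every integer $L\geq1$ and every Borel $f\ge0$,*
$$\mathbb E\int_{D_L}f(\nu^{y,s})\,d\nu(y)=L\,\mathbb Ef(\nu).\tag{4}$$

**Proof** The cloud points other than $x$ in a compact subset of $D_L$ eventually all belong to $\mathcal N_{Lt}(x)$. Suppose that, with positive probability, $\nu$ has an atom of mass greater than $s$ in $D_L$. Its mass is less than $L$. On this event, for each $\theta>0$, eventually at least $st$ points $y\in\mathcal N_{Lt}(x)$ satisfy $r_{st}(y)\le\theta r_{Lt}(y)$. For small $\theta$ this contradicts (3) and (T1). Thus $\nu$ has no atoms, and $\nu^{y,s}$ is well defined.

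The function $R(y,\cdot)$ is monotone. By Fubini's theorem, for almost every $s$, it is almost surely continuous at $s$ for $\nu$-almost every $y$. At such a $y$, the views at scale $st$ from any cloud points $y_j\to y$ converge to $\nu^{y,s}$. Fatou's lemma and (3) give the inequality "$\le$" in (4) for bounded continuous $f\geq0$, and hence for Borel $f\geq0$.

Given $\theta>0$, Lusin's theorem provides a compact set $\mathcal K$ of measures with $\mathbb P(\nu\notin\mathcal K)\le\theta$, on which the dimension of the span of the support is continuous. Put
$$\beta_T(y)=\frac1T\,\mathrm{Leb}\{u\in[0,T]:\nu^{y,e^{-u}}\notin\mathcal K\},\qquad\text{so that}\qquad\mathbb E\int_{D_L}\beta_T\,d\nu\le L\theta .\tag{5}$$
By Fatou's lemma, the pairs $(\nu,y)$ with $y\in D_L$ and $\beta_T(y)\to1$ have measure at most $L\theta$. Now $\theta$ and $L$ are arbitrary. Hence, almost surely, for $\nu$-almost every $y$, the measures $\nu^{y,s}$ have a limit point as $s\to0$ whose support spans $V$.

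Let $G\subset V$ be convex. For a unit vector $v\in V$ and $\epsilon>0$, let $Z_{v,\epsilon}$ be the closed set of points of $\partial G$ that have a supporting unit normal within $\epsilon$ of $v$. Any two points $y,z$ of this set satisfy $|\langle z-y,v\rangle|\le\epsilon|z-y|$. Let $(v,\epsilon)$ range over a countable dense set. Then $\nu$-almost every $y\in\partial G$ is a density point of every $Z_{v,\epsilon}$ that contains it. At such a point, all limits of $\nu^{y,s}$ as $s\to0$ are supported in a hyperplane of $V$. By the previous paragraph, $\nu(\partial G)=0$.

In particular the spheres and hyperplanes of $V$ are null, and $\nu(D_L)=L$. Both sides of (4) thus define measures of total mass $L$, and the inequality is an equality. Finally, let $f$ indicate that $0$ is not interior to the convex hull of the support, relative to the span. The left side of (4) vanishes, since the boundary of the convex hull of $\operatorname{spt}\nu$ is null. Hence $\nu$ is almost surely full in $V$. ∎

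### 4.3 Rigidity of Reciprocal Measures

This subsection is deterministic. Write $\nu_{x,\delta}$ for the image of $\nu/\nu(B(x,\delta))$ under $z\mapsto(z-x)/\delta$.

**Proposition 2** *Let $\nu\neq0$ be a doubling Radon measure on a Euclidean space $V$ that vanishes on points and spheres and satisfies (1). Let $\Lambda>1$ and $\delta_i=\Lambda^{-i}$. Assume:*

**(F)** *For $\nu\otimes\nu$-almost every $(x,y)$ there is $J\subset\mathbb N$, of upper density at least $1/2$, such that the sequences $(\nu_{x,\delta_i})_{i\in J}$ and $(\nu_{y,\delta_i})_{i\in J}$ are relatively compact and all their limit points are full in $V$.*

*Then $\nu$ is a multiple of Lebesgue measure on $V$.*

Step 2 of the proof gains an invariance by comparing two nearby generic points, a device familiar from measure rigidity (Ratner, 1990). Step 5 follows the use of Gaussian integrals by Preiss (1987) and Kirchheim and Preiss (2002).

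**Proof** Let $\lambda_x$ be the image of $\nu$ under $z\mapsto|z-x|$. Let $\sigma_{x,\rho}$ be the conditional law of the direction $(z-x)/|z-x|$ given $|z-x|=\rho$, chosen jointly measurable in $(x,\rho)$. Let $b_{x,\rho}$ be its mean. Our goal is to show that this mean vanishes. For a pair $x\ne y$, write
$$\rho=|x-y|,\qquad\xi=(y-x)/\rho,\qquad\sigma=\sigma_{x,\rho},\qquad b=b_{x,\rho}.$$
A tilde marks the corresponding object with $x$ and $y$ exchanged.

*Step 1: choice of a pair and of scales.* For almost every pair, $\xi\in\operatorname{spt}\sigma$. By the differentiation theorem and separability, almost every pair also satisfies
$$\frac1{\lambda_x([\rho-\delta,\rho+\delta])}\int_{[\rho-\delta,\rho+\delta]}W(\sigma_{x,r},\sigma_{x,\rho})\,d\lambda_x(r)\to0\qquad(\delta\to0).\tag{6}$$
By the theorems of Egorov and Lusin, almost all pairs are covered by countably many compact sets $E$ on which the disintegration is valid, (6) is uniform, and $(x,y)\mapsto\sigma$ is continuous. For almost every $(x,y)\in E$, the point $x$ is a $\nu$-density point of $\{x':(x',y)\in E\}$. Moreover, for almost every pair, the nondecreasing sequence
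$$v_i=-\log p_i,\qquad p_i=\lambda_x([\rho-\delta_i,\rho+\delta_i]),$$
satisfies $v_i\le i\log\Lambda+O(1)$. Fix a pair of support points that has all these properties in both orders and satisfies (F).

Put $A_l=l\,2^{l+4}\log\Lambda$. By telescoping, the set of $i$ with $v_{i+l}-v_{i-l}>A_l$ has upper density at most $2^{-l-3}$, and the same holds for $\tilde v$. The sum of all these bounds over $l\ge1$ is $1/4$. We can therefore choose a subsequence of $J$ along which, for each $l$, both increments are eventually at most $A_l$. Along a further subsequence:

- $\nu_{x,\delta_i}\to\tau$ and $\nu_{y,\delta_i}\to\tilde\tau$, where both limits are full in $V$;
- the functions $F_i(s)=\big[\nu(B(x,\rho+\delta_is))-\nu(B(x,\rho))\big]/p_i$ converge to a finite nondecreasing function $F$ at its continuity points, and likewise $\tilde F_i\to\tilde F$.

The bounds on the increments also give
$$F(s')<F(s)\quad\text{and}\quad\tilde F(s')<\tilde F(s)\qquad\text{whenever }s'<0<s.\tag{7}$$
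Use the coordinates $\omega=(z-x)/|z-x|$ and $s=(|z-x|-\rho)/\delta_i$. By (6), tested on products of a Lipschitz function of $\omega$ and a compactly supported continuous function of $s$,
$$\text{the image of }\nu/p_i\text{ in the coordinates }(\omega,s)\text{ converges to }\sigma\otimes dF.\tag{8}$$

*Step 2: either $\sigma$ is the point mass at $\xi$, or $F$ is linear.* Let $w\in\operatorname{spt}\tau$. By the density property, there are points $x_i=x+\delta_iw+o(\delta_i)$ with $(x_i,y)\in E$. Uniformly for bounded $s$,
$$\frac{|z-x_i|-|y-x_i|}{\delta_i}=s-\langle w,\omega-\xi\rangle+o(1).$$
Consider the image of $\nu/p_i$ in the coordinates attached to the pair $(x_i,y)$. By (8), it converges to the image of $\sigma\otimes dF$ under the shear $(\omega,s)\mapsto(\omega,s-\langle w,\omega-\xi\rangle)$. On the other hand, (6) is uniform on $E$ and $\sigma$ is continuous there, so this limit is also a product measure with first factor $\sigma$.

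It follows that the translate of $dF$ by $-\langle w,\omega-\xi\rangle$ is the same for $\sigma$-almost all $\omega$, and by continuity for all $\omega\in\operatorname{spt}\sigma$. Taking $\omega=\xi$ identifies it as $dF$ itself.

Suppose that $\operatorname{spt}\sigma$ contains some $\omega\ne\xi$. Since $\tau$ vanishes on hyperplanes, $\langle w,\omega-\xi\rangle$ takes uncountably many values on $\operatorname{spt}\tau$. The closed group of periods of $dF$ is then $\mathbb R$. By (7) and $F_i(0)=0$, we get $F(s)=\kappa s$ with $\kappa>0$. The same alternative holds for $\tilde\sigma$ and $\tilde F$, with $-\xi$ in place of $\xi$.

*Step 3: differentiating (1).* Call $w\in\operatorname{spt}\tau$ admissible if $\tilde F$ is continuous at $-\langle w,\xi\rangle$. Call $w'\in\operatorname{spt}\tilde\tau$ admissible if $F$ is continuous at $\langle w',\xi\rangle$. Almost all points, for $\tau$ and $\tilde\tau$ respectively, are admissible. For admissible $w,w'$, choose $x_i=x+\delta_iw+o(\delta_i)$ and $y_i=y+\delta_iw'+o(\delta_i)$ in $\operatorname{spt}\nu$. By (1),
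$$H_i:=\nu(B(x_i,|x_i-y_i|))-\nu(B(x,\rho))=\nu(B(y_i,|x_i-y_i|))-\nu(B(y,\rho)).$$
In the coordinates $(\omega,s)$, the ball $B(x_i,|x_i-y_i|)$ is given by $s\le\langle w',\xi\rangle+\langle w,\omega-\xi\rangle+o(1)$. In both cases of Step 2, the limiting boundary is null for $\sigma\otimes dF$. Hence (8) and its counterpart at $y$ give
$$\frac{H_i}{p_i}\to\Psi(w,w')=\int F\big(\langle w',\xi\rangle+\langle w,\omega-\xi\rangle\big)\,d\sigma(\omega),$$
$$\frac{H_i}{\tilde p_i}\to\tilde\Psi(w,w')=\int\tilde F\big(-\langle w,\xi\rangle+\langle w',\omega+\xi\rangle\big)\,d\tilde\sigma(\omega).$$

Since $\tilde\tau$ is full, $\langle w',\xi\rangle$ takes both signs on admissible points. By Step 2 and (7), $\Psi$ is therefore nonconstant in $w'$. Likewise, $\tilde\Psi$ is nonconstant in $w$. Neither function vanishes identically, so $p_i/\tilde p_i$ has a limit in $(0,\infty)$, and $\tilde\Psi$ is a positive multiple of $\Psi$.

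In particular $\Psi$ depends on $w$, which is impossible if $\sigma$ is the point mass at $\xi$. Thus $F$ is linear, and by symmetry so is $\tilde F$. For some $a>0$ and all admissible $w,w'$, we obtain
$$\langle w',\xi\rangle+\langle w,b-\xi\rangle=a\big(-\langle w,\xi\rangle+\langle w',\tilde b+\xi\rangle\big).$$
Neither set of admissible points lies in a hyperplane, so we may compare coefficients:
$$b=(1-a)\,\xi,\qquad\tilde b=(1/a-1)\,\xi.\tag{9}$$

*Step 4: the means vanish.* Let $b^*\le1$ be the essential supremum of $|b|$ over pairs. For almost every pair, (9) gives $1/a\le1+b^*$. Therefore $b$ is parallel to $\xi$ and
$$\langle b,\xi\rangle=1-a\le\frac{b^*}{1+b^*}.$$
Equivalently, for almost every $(x,\rho)$, these two facts hold for $\sigma_{x,\rho}$-almost every direction $\xi$. If $b=b_{x,\rho}\ne0$, then $\sigma_{x,\rho}$ is carried by $\pm b/|b|$. It charges $b/|b|$, because its mean is $b$. Taking that direction gives $|b|\le b^*/(1+b^*)$. Hence $b^*\le b^*/(1+b^*)$, and so $b^*=0$.

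*Step 5: conclusion.* A doubling measure has polynomial growth, so $g(x)=\int e^{-|z-x|^2}d\nu(z)$ is real analytic on $V$. By Step 4,
$$\nabla g(x)=2\int\rho e^{-\rho^2}b_{x,\rho}\,d\lambda_x(\rho)=0$$
for $\nu$-almost every $x$, and hence on $\operatorname{spt}\nu$.

Suppose that a smooth function vanishes on $\operatorname{spt}\nu$. Its gradient at a support point $x$ is orthogonal to the support of every limit of $\nu_{x,\delta}$ as $\delta\to0$. By (F), this gradient vanishes $\nu$-almost everywhere, and hence on $\operatorname{spt}\nu$. By induction, all derivatives of $\nabla g$ vanish on $\operatorname{spt}\nu$, so $g$ is constant. The Fourier transform of the Gaussian has no zeros. That of $\nu$ is therefore a multiple of the point mass at $0$, which proves the claim. ∎

### 4.4 Proof of Theorem 1

Suppose that (i) fails for some $\varepsilon$. Let $S_L$ be the event that $(x,t)$ is $L$-mutual. There is then a sequence of clouds, with windows satisfying $k_1/k_0\ge j$, such that
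$$\mathbb P(S_j\cap\{\alpha_t(x)>\varepsilon\})>\varepsilon .$$
Along a subsequence, $\mathbb P(S_L)\to\pi_L$ for each integer $L$, and $\pi_L$ decreases to some $\pi\ge\varepsilon$. Choose $L_j\le j$ tending to infinity so slowly that $S=S_{L_j}$ satisfies $\mathbb P(S)\to\pi$. From now on, "good" means $L_j$-good at scale $t$.

**Lemma 2** *Under the conditional laws $\mathbb P(\cdot\mid S)$, the sequence is invariant.*

**Proof** The conditions on $t$ hold because $k_1/k_0\to\infty$ and $\pi>0$. Fix $L,s>0$ and an integer $L'$. Let $(x,t)\in S$, and let $y$ be either $x$ or a good point of $\mathcal M_{Lt}(x)$. With $K=\lceil\max(1,L,L's)\,t\rceil$, we have $\mathcal N_K(y)\subset B(x,3r_K(x))$. For large $j$, Proposition 1 gives $r_{\Gamma^2K}(x)>4r_K(x)$. Thus $\mathcal N_K(y)\subset\{x\}\cup\mathcal N_{L_jt}(x)$, and $(y,st)$ is $L'$-mutual.

Now draw $y$ uniformly from $\mathcal N_{Lt}(x)$. Let $Q$ be the sub-probability law of $(y,st)$ on the event that $S$ holds and $y$ is a good point of $\mathcal M_{Lt}(x)$. It has mass $\pi+o(1)$ and is carried by $S_{L'}$. No point has more than $\lceil Lt\rceil$ mutual neighbors at that level, so $Q$ is dominated by the law of $(x,st)$. The latter is within $o(1)$ of $\mathbb P$ in total variation.

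Up to $o(1)$, both $Q$ and $\mathbb P|_S$ are therefore dominated by $\mathbb P|_{S_{L'}}$. Their distance is at most $2(\pi_{L'}-\pi)+o(1)$, and $L'$ is arbitrary. The same argument applies with $y=x$. ∎

For the rest of the proof of (i), we work under these conditional laws. Say that $x$ has an *$\eta$-gap at $u$* if $r_{(1+\eta)u}(x)>3r_u(x)$. The next lemma ends with a packing argument of the kind used by Stone (1977).

**Lemma 3** *For every $L>1$,*
$$\lim_{\eta\to0}\limsup_j\mathbb P\big(x\text{ has an $\eta$-gap at some }u\in[t/L,Lt]\big)=0 .$$

**Proof** By invariance, it suffices to treat $u\in[t,2t]$. Fix an integer $H$ and put $\gamma_i=2\cdot8^H5^i\eta t$, with $\eta$ so small that $\gamma_H\le t$. Consider the intervals $[8^ht,2\cdot8^ht]$ for $1\le h\le H$. We show that, for large $j$ and $t$, at most $3^d$ of them contain an $\eta$-gap of $x$. Invariance then bounds the upper limit by $3^d/H$, which proves the lemma.

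Let $u_1>\dots>u_N$ be gaps in distinct intervals, so that $u_i\ge4u_{i+1}$ and $r_{u_i+\gamma_0}(x)>3r_{u_i}(x)$. For a good point
$$y_i\in\mathcal M_{u_i+\gamma_i}(x)\setminus\mathcal N_{u_i+\gamma_0}(x),\tag{10}$$
put $Z_i=\{z\in\mathcal N_{u_i}(x):|z-y_i|<|x-y_i|\}$. We claim that $|Z_i|\le\gamma_i+o(t)$.

Indeed, let $r=r_{u_i}(x)$ and $z\in Z_i$. The $\lceil u_i\rceil$ points of $\{x\}\cup\mathcal N_{u_i}(x)$ other than $z$ are within $2r$ of $z$, whereas $|z-y_i|>2r$. Hence $y_i\notin\mathcal N_{u_i}(z)$. Also, $z$ precedes $x$ in the list of $y_i$. Therefore
$$Z_i\subset\mathcal N_{u_i+\gamma_i}(y_i)\setminus\mathcal M_{u_i}(y_i),$$
and the claim follows because $y_i$ is good.

The set in (10) contains $\gamma_i-\gamma_0-o(t)$ good points, and $\gamma_0+\dots+\gamma_{i-1}<\gamma_i/4$. We can thus choose the $y_i$ successively with $y_i\notin Z_1\cup\dots\cup Z_{i-1}$. For $l<i$ we have $u_i+\gamma_i\le u_l$, so $y_i\in\mathcal N_{u_l}(x)\setminus Z_l$. This gives
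$$|y_i-y_l|\ge|x-y_l|\ge|x-y_i|.$$
The directions from $x$ to the $y_i$ consequently make angles of at least $60^\circ$ with each other. A volume comparison gives $N\le3^d$. ∎

Without an $\eta$-gap in $[t,2t]$, we have $r_{2t}(x)\le3^{\lceil1/\eta\rceil}r_t(x)$. So Lemma 3 gives (T1), while Proposition 1 gives (T2). We may therefore take a limit $\nu$, with span $V$, as in Lemma 1.

**Lemma 4** *There are $\Lambda,C>1$, depending only on $d$, such that almost surely $\nu$ satisfies (1) and*
$$1\le\log\frac{\nu(B(y,\Lambda r))}{\nu(B(y,r))}\le C\qquad\text{for all }y\in\operatorname{spt}\nu,\ r>0.\tag{11}$$

**Proof** Every $y\in\operatorname{spt}\nu$ is a limit of good points $y_j$. Suppose that $z\in\operatorname{spt}\nu$ and
$$\nu(B(y,|y-z|))<u<\nu(B(z,|y-z|)).$$
Spheres are null. So, for large $j$, every cloud point $z'$ in a small fixed ball around $z$ satisfies $z'\in\mathcal N_{ut}(y_j)$ and $y_j\notin\mathcal N_{ut}(z')$. The number of such points is at least a positive multiple of $t$, which contradicts the goodness of $y_j$. This proves (1).

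If $u>\nu(B(y,r))$, then $\liminf r_{ut}(y_j)>r$ in rescaled units. Proposition 1 gives $\liminf r_{\Gamma\lceil ut\rceil}(y_j)>2r$, so $\nu(B(y,2r))\le\Gamma u$. Thus $\nu$ is doubling with constant $\Gamma$.

Next, suppose that the annulus $\{z:r\le|z-y|\le4r\}$ misses $\operatorname{spt}\nu$, and put $u=\nu(B(y,r))$. There is a small ball around $y$ with the following property: for every $\eta\in(0,1)$, eventually all its cloud points have an $\eta$-gap at $(1-\eta/2)ut$. If this occurred with positive probability for some $y$ and $r$, there would be $L$ and $c>0$, independent of $\eta$, such that
$$\liminf_j\mathbb E\Big[\frac1t\,\big|\{y'\in\mathcal N_{Lt}(x):y'\text{ has an $\eta$-gap in }[t/L,Lt]\}\big|\Big]\ge c .$$
This contradicts (3) and Lemma 3.

Hence, for all $y\in\operatorname{spt}\nu$ and $r>0$, there is $z\in\operatorname{spt}\nu$ with $3r\le|z-y|\le12r$. The ball $B(z,r)$ is disjoint from $B(y,r)$, and by doubling it has mass at least $\Gamma^{-4}\nu(B(y,r))$. Thus $\nu(B(y,13r))\ge(1+\Gamma^{-4})\nu(B(y,r))$. Taking for $\Lambda$ a large power of $13$ yields (11). ∎

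**Lemma 5** *Almost surely, $\nu$ satisfies (F).*

**Proof** By Lemma 1, we may choose the compact set $\mathcal K$ in (5) to consist of measures that are full in the span of their support. By (5), Fatou's lemma and Markov's inequality,
$$\liminf_{T\to\infty}\big(\beta_T(y)+\beta_T(z)\big)<\frac1{2C}\tag{12}$$
holds outside a set of triples $(\nu,y,z)$, with $y,z\in D_L$, of measure at most $4CL^2\theta$.

Put $u_i(y)=-\log\nu(B(y,\Lambda^{-i}))$. By (11), the disjoint intervals $(u_i(y),u_{i+1}(y))$ have lengths in $[1,C]$. Call $i$ bad for $y$ if $\nu^{y,e^{-u}}\notin\mathcal K$ throughout the $i$th interval. At most $T\beta_T(y)+O(1)$ indices $i\le T/C$ are bad for $y$. Under (12), the set $J$ of indices that are bad for neither $y$ nor $z$ therefore has upper density at least $1/2$.

For $i\in J$, each of $\nu_{y,\Lambda^{-i}}$ and $\nu_{z,\Lambda^{-i}}$ is obtained from a member of $\mathcal K$ with span $V$, by a dilation with ratio in $[1/\Lambda,1]$ and a multiplication by a number in $[e^{-C},1]$. These sequences are relatively compact. Since the dimension of the span is continuous on $\mathcal K$, their limit points are full in $V$. Let $\theta\to0$, and then $L\to\infty$. ∎

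By Proposition 2, $\nu$ is almost surely a multiple of Lebesgue measure on $V$. The normalization of the views gives $\nu(B(0,1))=1$. The rescaled empirical measure of $\mathcal N_t(x)$ thus converges to $U_V$, and $\alpha_t(x)\to0$ almost surely. But $S_j\subset S$, so the conditional probability of $\{\alpha_t(x)>\varepsilon\}$ exceeds $\varepsilon$ for every $j$. This contradiction proves (i).

For (ii), put $K=\lceil4^dLt\rceil$ and consider any sequence with $\alpha_K(x)\to0$. Rescale so that $x=0$ and $r_K(x)=1$. Along a subsequence, the empirical measure of $\mathcal N_K(x)$ converges to some $U_V$. Let $d'=\dim V$, and note that $K\to\infty$. If cloud points $z_j$ tend to $z\in V$ with $|z|\le1/2$, and $k/K\to a\le4^{-d}$, then
$$r_k(z_j)\to a^{1/d'}\le1/4.\tag{13}$$

Let $y_j\in\{x\}\cup\mathcal N_{Lt}(x)$ tend to a point of $V$. That point has norm at most $1/4$. Let $k/K\to a\le 4^{-d}$ and $\theta>0$. All but $(O(\theta)+o(1))K$ points of $\mathcal N_k(y_j)$ lie within $o(1)$ of $V$ and at distance less than $a^{1/d'}-\theta$ from $y_j$. By (13), these points are eventually mutual neighbors of $y_j$. Hence
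$$\max_{k\le\lceil Lt\rceil}\big(k-M_k(y_j)\big)=o(t).$$
The point $x$, and all but $o(t)$ points of $\mathcal N_{Lt}(x)$, are within $o(1)$ of $V$. So $(x,t)$ is eventually $L$-mutual along the subsequence, which rules out a sequence of counterexamples to (ii). ∎

### 4.5 Proof of Theorem 2

We return to the unconditioned law of $(x,t)$. Since $k_1/k_0\to\infty$, replacing $t$ by $st$ changes this law by $o(1)$ in total variation. A uniform point of $\mathcal N_k(x)$ has density $O_k/k$ with respect to the uniform law on the cloud. Hence
$$\mathrm{Hub}\to0\ \text{ implies that the sequence is invariant.}\tag{14}$$

Suppose that $\mathrm{Asym}\to0$. Then $M_{st}(x)/t\to s$ in probability for each $s>0$. Since $M_k$ is nondecreasing in $k$, the convergence is uniform for bounded $s$. For each $L$, the point $x$ is thus $L$-good with probability tending to one. By (2), (14) and (3), the pair $(x,t)$ is $L$-mutual with probability tending to one. Theorem 1(i) gives $\mathrm{Dev}\to0$.

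Conversely, suppose that $\mathrm{Dev}\to0$. By Theorem 1(ii), $(x,t)$ is $L$-mutual with probability tending to one. Thus $\limsup\mathrm{Asym}\le1/L$ for every $L$. ∎

### 4.6 Proof of Theorem 3

By (2) and Theorem 2, it remains to deduce $\mathrm{Asym}\to0$ from $\mathrm{Hub}\to0$. The sequence is invariant by (14). We first check that it is tame. Telescoping gives
$$\mathbb E\log\frac{r_{2t}(x)}{r_t(x)}\le\frac{\log2\,\log\Delta}{\log(k_1/k_0)}=O(1),$$
which proves (T1).

For (T2), let $N(x,r)=|\mathcal X\cap B(x,r)|$. Covering $B(z,4r)$ by $D=D(d)$ sets of diameter at most $r$ shows that $\sum_{x\in\mathcal X\cap B(z,4r)}1/N(x,r)\le D$. Summing over $z\in\mathcal X$, we get
$$\mathbb E[N(x,4r)/N(x,r)]\le D .$$
Suppose that $Lt\le n$ and $r_{Lt}(x)\le2r_t(x)$. Let $r$ be the power of two with $r<r_t(x)\le2r$. Then $t\in[N(x,r)/2,\,N(x,4r)/L]$, and this interval has logarithmic length at most $2N(x,4r)/(LN(x,r))$. There are at most $\log_2\Delta+2$ possible values of $r$. Therefore
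$$\mathbb P(r_{Lt}(x)\le2r_t(x))\le\frac{2D(\log_2\Delta+2)}{L\log(k_1/k_0)}+o(1),$$
which proves (T2).

Now draw $y$ uniformly from $\mathcal N_t(x)$, and let $A=\{x\notin\mathcal N_t(y)\}$, so that $\mathbb P(A)=\mathrm{Asym}$. A point has $k-M_k$ outgoing and $O_k-M_k$ incoming unreciprocated edges. For bounded $\phi$, it follows that
$$\big|\mathbb E[(\phi(x,t)-\phi(y,t))\mathbf 1_A]\big|\le\|\phi\|_\infty\,\mathrm{Hub}.\tag{15}$$
Fix $L>1$, and put
$$g(z)=\frac{r_t(z)}{r_{Lt}(z)},\qquad G=\log\frac{g(x)}{g(y)},\qquad\ell=\log\frac{r_t(x)}{|x-y|}\ge0 .$$
On $A$ we have $r_t(y)\le|x-y|$ and $r_{Lt}(y)\ge r_{Lt}(x)-r_t(x)$, so $G\ge\ell+\log(1-g(x))$. Also $G\ge\log g(x)$. Treating $g(x)\le1/2$ and $g(x)>1/2$ separately, we find that on $A$,
$$G_-\le2g(x),\qquad\min(1,\ell)\le\min(1,G_+)+2g(x).$$

Apply (15) to $\phi=\max(\log g,-B)$, where $B>0$ is fixed. Truncation does not increase the negative part of the difference, so
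$$\mathbb E[(\phi(x,t)-\phi(y,t))_+\mathbf 1_A]\le2\,\mathbb Eg(x)+o(1).$$
By (T1) and invariance, $\log g(x)$ and $\log g(y)$ are bounded in probability. Letting $B\to\infty$ therefore gives
$$\limsup_j\mathbb E[\min(1,\ell)\mathbf 1_A]\le4\limsup_j\mathbb Eg(x).$$
The right side tends to $0$ as $L\to\infty$, by (T2) and invariance. Unreciprocated neighbors thus lie asymptotically on the boundary of the neighborhood.

Along any subsequence on which the views converge to $\nu$, and for every $\theta>0$, we obtain
$$\limsup_j\mathbb P(A)\le\mathbb E\min\big(1,\nu\{z:1-\theta\le|z|\le1\}\big).$$
By Lemma 1, the right side tends to $0$ with $\theta$. ∎

### 4.7 Proofs of Corollaries 1 and 2

For Corollary 1, take the window $[1,n]$. By exchangeability, the condition on the left says that $\mathrm{Asym}\to0$ in mean. By the uniform form of Theorem 2, this is equivalent to $\mathrm{Dev}\to0$ in mean.

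It remains to compare $\alpha_k$ with $\alpha_\mu$. The ball of $\mu$-mass $k/n$ around $X$ contains $k+O_{\mathbb P}(\sqrt k)$ sample points. Given their number, they are i.i.d. with the law $\mu$ conditioned on that ball. By the Vapnik–Chervonenkis inequality, the largest discrepancy over rectangles between this law and the empirical measure of $\mathcal N_k(X)$ tends to $0$ in probability as $k\to\infty$, uniformly in $n>k$.

This discrepancy is unchanged by translations and dilations. So if one of the two measures, centered at $X$ and dilated, approaches some $U_V$, then so does the other. The half of its mass nearest to $X$, rescaled by its own radius, then approaches $U_V$ as well. For each $\varepsilon$ there is thus $\delta$ such that, with probability tending to one as $k\to\infty$, uniformly in $n>2k$,
$$\alpha_{2k}(X)\le\delta\Rightarrow\alpha_\mu(X,k/n)\le\varepsilon,\qquad\alpha_\mu(X,2k/n)\le\delta\Rightarrow\alpha_k(X)\le\varepsilon .$$
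The argument applies to real $k$. Averaging over $\log k$ proves Corollary 1.

For Corollary 2, binomial concentration gives a constant $C'$ such that, for each fixed $L$, with probability tending to one over the sample and $(x,t)$,
$$L^{1/a}/C'\le r_{Lt}(x)/r_t(x)\le C'L^{1/a}.$$
Choose $L$ so large that this interval contains none of the numbers $L^{1/d'}$, $d'=1,\dots,d$. If $\alpha_{Lt}(x)$ is small, the ratio is close to one of these numbers. Hence $\mathrm{Dev}$ exceeds a positive constant with probability tending to one, and Theorem 2 gives the first claim.

The support of $\mu$ is bounded, because unit balls centered on it have mass at least $1/C$. The probability that two sample points are within distance $n^{-3/a}$ is $O(1/n)$. Thus $\log\Delta=O(\log n)$ with probability tending to one, and Theorem 3 gives the second claim. ∎
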